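# Why a Few Random Categories Can Replace the Sensitive Attribute: Tight Bounds for Removing Introduced Unfairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Ashurst et al. (2022) showed that making the sensitive attribute a feature removes the incentive for introduced total variation under P-admissible losses. We determine how far this remedy can be weakened, by giving the predictor only a recoding of the attribute into a few categories. Exact removal can require the whole attribute, even with fair labels. However, to bring the average introduced variation below $\varepsilon$, $\Theta(1/\varepsilon)$ randomly assigned categories are sufficient and in the worst case necessary, however many groups there are. Deterministic assignment needs $2^{\Theta(1/\varepsilon^2)}$. We also give tight bounds for protecting every pair of groups by random assignment, and for locally private recodings.

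## 1 Introduction

A predictor may need to know a person's group in order to treat groups fairly. Ashurst et al. (2022) make this precise using *introduced total variation* (ITV), the amount by which the disparity in predictions exceeds the disparity in labels. An optimal predictor can have positive ITV even when labels are independent of the sensitive attribute $A$. Under losses such as squared error, ITV vanishes once $A$ is a feature.

This remedy asks for a lot. An attribute that combines ethnicity, sex, age and disability has many values, and may come close to identifying a person. A data holder may prefer to release a few broad categories, or a noisy report. How much of $A$ does the predictor need?

We study this question by adding to the features a *recoding* of $A$ (§2, §3). The difficulty is that the predictor is retrained on the recoding, so the biases we wish to cancel change whenever the recoding does. Table 1 gives the answer.

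| Requirement | Deterministic recoding | Randomised recoding |
|---|---|---|
| ITV at most $\varepsilon$ on average, any number of groups | $2^{\Theta(1/\varepsilon^2)}$ | $\Theta(1/\varepsilon)$ |
| ITV at most $\varepsilon$ for every pair, $k$ equal groups | between $k^{1-O(\varepsilon\log(1/\varepsilon))}$ and $k$ | $\Theta(\log(1+\varepsilon k)/\varepsilon)$ |
| ITV zero for every pair, $k$ groups | $k$ | $k$ |

*Table 1: Worst-case number of categories, for $\varepsilon$ below an absolute constant. The middle deterministic entry is for $k$ a power of two.*

Our main construction uses a fixed point to assign each group a lottery over two adjacent categories (§4). Merging groups deterministically can be exponentially worse (§5). A variant of the construction gives the optimal rate under local differential privacy (§6). The upper bounds hold in every model. The lower bounds hold in the music test graph of Ashurst et al., with a label that is a fair coin independent of $A$. We close with related work (§7) and limitations (§8).

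## 2 Setup

A model specifies features $X$, a label $Y\in[0,1]$, and a sensitive attribute $A$ with $k<\infty$ values, called *groups*. The smallest group has probability $p_{\min}>0$. Groups are *equal* if $A$ is uniform, and labels are *fair* if $Y$ is independent of $A$.

**Definition 1** (Introduced total variation; Ashurst et al. 2022). For a prediction $\hat Y$ and groups $a,a'$,
$$\mathrm{ITV}(a,a')=\big|\mathbb E(\hat Y\mid a)-\mathbb E(\hat Y\mid a')\big|-\big|\mathbb E(Y\mid a)-\mathbb E(Y\mid a')\big|.$$

With $A'$ an independent copy of $A$, we write
$$\mathrm{ITV}_{\rm avg}=\mathbb E\,|\mathrm{ITV}(A,A')|,\qquad \mathrm{ITV}_{\max}=\max_{a,a'}|\mathrm{ITV}(a,a')|.$$

**Definition 2** (P-admissible; Miller et al. 1993). A loss is *P-admissible* if the conditional mean of the label given the features minimises expected loss.

We always use this conditional mean. Under squared error or cross-entropy it is the only optimal predictor, up to null sets.

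Our examples use the music test graph, in which an initial test $T$ is the only original feature and $M$ is an unobserved aptitude:
$$A\to T\leftarrow M\to Y,\qquad T\to\hat Y.$$

## 3 Defining Partial Awareness

**Definition 3** (Recoding). A *recoding* with $m$ categories is an additional feature $Z$ with at most $m$ values, drawn from a kernel $q(z\mid a)$ independently of $(X,Y)$ given $A$. It is *deterministic* if $Z$ is a function of $A$. The resulting prediction is $\hat Y=\mathbb E(Y\mid X,Z)$.

Graphically, we add a path $A\to Z\to\hat Y$. The kernel may be tailored to the model. The choice $Z=A$ is the remedy of Ashurst et al.

Let $R=\hat Y-Y$ be the residual, and let $b(a)=\mathbb E(R\mid A=a)$ be the *bias* of group $a$. We have $|R|\le1$, $\mathbb ER^2\le\operatorname{Var}Y\le1/4$, and
$$\mathbb E[R\,g(X,Z)]=0\quad\text{for every bounded }g.\tag{1}$$
In particular, $\mathbb E\,b(A)=0$.

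**Lemma 1.** *Every recoding satisfies $\mathrm{ITV}_{\rm avg}\le2\,\mathbb E|b(A)|$ and $\mathrm{ITV}_{\max}\le2\max|b|$. With fair labels, $\mathrm{ITV}(a,a')=|b(a)-b(a')|$, and*
$$\mathrm{ITV}_{\rm avg}\ge\mathbb E|b(A)|,\qquad \mathrm{ITV}_{\max}\ge\max|b|.$$

*Proof.* The triangle inequality gives $|\mathrm{ITV}(a,a')|\le|b(a)-b(a')|$. With fair labels, $\mathbb E(Y\mid a)$ is constant, which gives the stated equality. The lower bounds follow from $|b(a)|\le\mathbb E|b(a)-b(A')|$. ∎

## 4 Randomised Recodings

### 4.1 A few categories suffice

Give each group a real *position* $t_a$, and round it randomly to a neighbouring integer:
$$q(z\mid a)=(1-|z-t_a|)_+.$$
If $t_a$ has fractional part $\theta$, then
$$\mathbb E\big(|Z-t_a|\mid a\big)=2\theta(1-\theta)\le\tfrac12,\qquad \mathbb E\big((Z-t_a)^2\mid a\big)=\theta(1-\theta)\le\tfrac14.$$
By (1) and Cauchy–Schwarz, every choice of positions satisfies
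$$\mathbb E[b(A)\,t_A]=\mathbb E[R\,(t_A-Z)]\le\tfrac14.\tag{2}$$

Thus bias cannot be strongly aligned with position. We will find positions that are aligned with the biases they induce, which forces those biases to be small.

**Lemma 2.** *For a fixed set of categories, $b$ is a continuous function of $q$.*

*Proof.* Put $w_{az}(x)=q(z\mid a)P(a\mid x)$. Then
$$P(a)\,\mathbb E(\hat Y\mid a)=\mathbb E\sum_z w_{az}(X)\,\frac{\sum_{a'}w_{a'z}(X)\,\mathbb E(Y\mid a',X)}{\sum_{a'}w_{a'z}(X)},$$
where a summand is zero if its denominator vanishes. Each summand lies between $0$ and $w_{az}(X)$, so it is continuous in $q$ even at such points. Dominated convergence completes the proof. ∎

**Theorem 1** (Randomised upper bounds). *In every model:*

*(a) For each $m\ge2$, some recoding with $m$ categories has $\mathrm{ITV}_{\rm avg}\le1/(m-1)$.*

*(b) For each $\varepsilon\in(0,1]$, some recoding with at most $1+\frac5\varepsilon\ln(1+\varepsilon/p_{\min})$ categories has $\mathrm{ITV}_{\max}\le\varepsilon$.*

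*Proof.* (a) On $[0,m-1]^k$, consider the map $t\mapsto\operatorname{clip}(t+b)$. Here $b$ is the bias induced by $t$, and clip projects each coordinate onto the interval. By Lemma 2 and Brouwer's theorem, this map has a fixed point.

At the fixed point, $b(a)>0$ implies $t_a=m-1$, and $b(a)<0$ implies $t_a=0$. Since $b(A)$ has mean zero,
$$\mathbb E[b(A)t_A]=\tfrac{m-1}{2}\,\mathbb E|b(A)|.\tag{3}$$
The claim follows from (2) and Lemma 1.

(b) Put $\delta=\varepsilon/2$ and
$$L=\left\lfloor\frac{\ln(1+\varepsilon/p_{\min})}{\ln(1+\delta)}\right\rfloor\ge1.$$
We use positions in $[-L,L]$. There are $2L+1$ categories, which meets the stated bound because $\ln(1+\delta)\ge0.4\varepsilon$.

Let $\sigma(u)=\operatorname{sign}(u)(|u|-\delta)_+$, and take a fixed point of $t\mapsto\operatorname{clip}(\sigma(t+b))$. If $t_a>0$, then $\sigma(t_a+b(a))\ge t_a>0$. Also, $\sigma(u)\ge u-\delta$ for all $u$. These two facts give, respectively,
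$$t_a>0\ \Rightarrow\ b(a)\ge\delta,\qquad\qquad b(a)>\delta\ \Rightarrow\ t_a=L.\tag{4}$$

Suppose that some group has bias greater than $\delta$, and hence position $L$. Then each open interval $(z-1,z)$, for $z=1,\dots,L$, contains the position of some group. Otherwise the events $\{Z\ge z\}$ and $\{t_A\ge z\}$ would coincide, and (1) and (4) would give
$$0=\mathbb E[R\,\mathbf 1\{Z\ge z\}]=\mathbb E[b(A)\mathbf 1\{t_A\ge z\}]>0.$$

Let $g$ vanish on $(-\infty,0]$ and interpolate linearly between the values $g(z)=(1+\delta)^z-1$ at integers $z\ge0$. Its slope at a non-integer $u$ is at most $\delta(1+g(u))$. Hence
$$
\begin{aligned}
\delta\,\mathbb E g(t_A)&\le\mathbb E[b(A)g(t_A)]&&\text{(by (4))}\\
&=\mathbb E[R\,(g(t_A)-g(Z))]&&\text{(by (1))}\\
&\le\tfrac\delta2\,\mathbb E[1+g(t_A)]&&\text{(rounding, and $|R|\le1$).}
\end{aligned}
$$
So $\mathbb Eg(t_A)\le1$. Counting one group from each interval and one at position $L$, we obtain
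$$2\ge\mathbb E[1+g(t_A)]\ge p_{\min}\sum_{z=0}^{L}(1+\delta)^z=p_{\min}\frac{(1+\delta)^{L+1}-1}{\delta}>\frac\varepsilon\delta=2.$$

This contradiction shows that $b\le\delta$. The same argument with $t,Z,R,b$ negated shows that $b\ge-\delta$. Now apply Lemma 1. ∎

### 4.2 Matching lower bounds

Could a different kernel use substantially fewer categories? The next example rules this out.

**Example: A shifted music test.** Each group has a *level* in $\{0,\dots,n-1\}$, and $J$ denotes the level of $A$. Aptitude $M$ is independent of $A$ and takes the $2n$ values $u\in\mathbb Z+\frac12$ with $|u|<n$, with probabilities
$$f(u)=\frac1{2\pi^2u^2}+\gamma_n.$$
The constant $\gamma_n$ makes the total one. Since $\sum_{u\in\mathbb Z+1/2}u^{-2}=\pi^2$,
$$f(u)\ge\max\left\{\frac1{20u^2},\frac1{4n}\right\}.\tag{5}$$
The initial score is $T=J+M$ and the label is $Y=\mathbf 1\{M>0\}$. By symmetry, $Y$ is a fair coin independent of $A$.

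A score lying between two levels indicates a pass for the lower level and a fail for the higher. The heavy tails make this conflict matter at every distance, so each category can serve at most one level well.

**Theorem 2** (Randomised lower bounds). *For each $k\ge2$, there are models on the music test graph with $k$ equal groups and fair binary labels such that the following hold.*

*(a) In one model, every recoding with $m$ categories has*
$$\mathrm{ITV}_{\rm avg}\ge\frac{k-m}{40k^2}.$$
*Moreover, $\mathrm{ITV}_{\max}=0$ only if $Z$ determines $A$.*

*(b) For each $0<\varepsilon\le1/2000$, there is a model in which $\mathrm{ITV}_{\max}\le\varepsilon$ requires at least $\ln(1+\varepsilon k)/(4000\varepsilon)$ categories.*

The proof is in Appendix A. Taking $k=2m$ in (a) gives $\mathrm{ITV}_{\rm avg}\ge1/(160m)$. Both parts of Theorem 1 are therefore tight up to constants. Part (a) also shows that the exact guarantee of Ashurst et al. can fail for every recoding that withholds any information about $A$.

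### 4.3 Finding a recoding

Repeated training can replace the fixed point in Theorem 1(a). The only extra component in the recoding is a random index independent of $A$.

**Proposition 1.** *For $m\ge2$ and $N\ge1$, computing $N$ optimal predictors and their biases suffices to construct a recoding with $mN$ categories, mutual information $I(A;Z)\le\ln m$, and*
$$\mathrm{ITV}_{\rm avg}\le\frac1{m-1}+\frac1{\sqrt N}.$$

*Proof.* Start with $\tau^1\equiv\frac12$ and put $\eta=N^{-1/2}$. In round $r$, use positions $(m-1)\tau^r$, giving a recoding $Z^r$ with bias $b^r$. Set $\tau^{r+1}=\operatorname{clip}(\tau^r+\eta b^r)$, clipping to $[0,1]$.

The final recoding is $(r,Z^r)$ for an independent uniform $r\in\{1,\dots,N\}$. It satisfies the information bound. Given $r$, its optimal predictor is that of round $r$, so its bias is $\bar b=\frac1N\sum_rb^r$.

Work in $L^2$ of the law of $A$, and let $\tau^*=\mathbf 1\{\bar b>0\}$. Since $\|b^r\|^2\le\frac14$,
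$$\|\tau^{r+1}-\tau^*\|^2\le\|\tau^r-\tau^*\|^2+2\eta\langle b^r,\tau^r-\tau^*\rangle+\eta^2/4.$$
Sum over $r$, using $\|\tau^1-\tau^*\|^2=\frac14$ and (2). This gives
$$\tfrac12\mathbb E|\bar b(A)|=\langle\bar b,\tau^*\rangle\le\frac1{4(m-1)}+\frac1{4\sqrt N}.$$
Lemma 1 completes the proof. ∎

## 5 Deterministic Recodings

The usual way to simplify a demographic variable is to merge groups. A standard refinement argument (Frieze and Kannan 1999; Hébert-Johnson et al. 2018) shows that exponentially many merged categories suffice.

**Proposition 2.** *In every model and for every $\varepsilon>0$, some deterministic recoding with at most $2^{1/\varepsilon^2}$ categories has $\mathrm{ITV}_{\rm avg}\le\varepsilon$.*

*Proof.* Start with constant $Z$. While $\mathrm{ITV}_{\rm avg}>\varepsilon$, we have $\beta:=\mathbb E|b(A)|>\varepsilon/2$. Append to $Z$ the sign $s\in\{-1,1\}$ of $b(A)$, taking $s=1$ at zero. The prediction $\hat Y-\beta s$ is now available, and its mean squared error is $\mathbb ER^2-\beta^2$. The optimal error starts at no more than $1/4$, so fewer than $1/\varepsilon^2$ signs are appended. ∎

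One might expect to do much better, since only one mean per group needs correcting. The following example shows otherwise.

**Example: An intersectional music test.** Let $A=(A_1,\dots,A_n)$ be uniform on $\{0,1\}^n$, so that $k=2^n$. Independently, let $M=(I,B)$ be uniform on $\{1,\dots,n\}\times\{0,1\}$. Put
$$Y=B,\qquad T=(I,\ A_1,\dots,A_{I-1},\ A_I+B).$$
One randomly chosen characteristic distorts the score, and the test record discloses all earlier characteristics. This disclosure pattern is borrowed from the augmented index problem (Miltersen et al. 1998).

**Theorem 3** (Deterministic lower bounds). *In this model, every deterministic recoding with $m$ categories satisfies the following.*

*(a) If $m\le2^{n/2}$, then $\mathrm{ITV}_{\rm avg}\ge1/(150\sqrt n)$.*

*(b) If $m<k$, then $\mathrm{ITV}_{\max}\ge1/(2n)$.*

*(c) If $\mathrm{ITV}_{\max}\le\varepsilon$, where $0<\varepsilon\le1/3$, then $m\ge k^{1-6\varepsilon\log_2(1/\varepsilon)}$.*

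The proof is in Appendix B. Choosing $n=\lfloor(200\varepsilon)^{-2}\rfloor$ in (a) shows that Proposition 2 has the optimal order in the exponent.

For a concrete comparison, take twenty characteristics and require $\mathrm{ITV}_{\max}\le0.02$. By (b), no two of the 1,048,576 groups may be merged. By Theorem 1(b), fewer than 2,500 randomised categories suffice.

## 6 Private Recodings

We can also limit disclosure through privacy. A recoding is *$\alpha$-locally private* if $q(z\mid a)\le e^\alpha q(z\mid a')$ for all $z,a,a'$ (Kasiviswanathan et al. 2011).

**Theorem 4** (Private recodings). *For each $\alpha\ge0$, every model has an $\alpha$-locally private recoding with $\mathrm{ITV}_{\rm avg}\le18e^{-\alpha/2}$. In some model on the music test graph with fair binary labels, every such recoding has $\mathrm{ITV}_{\rm avg}\ge e^{-\alpha/2}/320$.*

*Proof.* Let $m=\lfloor e^{\alpha/2}\rfloor$. If $m=1$, a constant recoding meets the upper bound. Otherwise, round positions in $[0,m-1]$ as before, and with probability $1/m$ replace the result by a uniform category. Then $q(z\mid a)\ge m^{-2}\ge e^{-\alpha}$, so the recoding is private.

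Lemma 2 still gives a fixed point satisfying (3). By (1),
$$\mathbb E[b(A)t_A]\le\mathbb E|t_A-Z|\le\tfrac12+\tfrac{m-1}m\le\tfrac32.$$
Thus $\mathrm{ITV}_{\rm avg}\le6/(m-1)\le18/(m+1)\le18e^{-\alpha/2}$. The lower bound is proved in Appendix A. ∎

The worst-case privacy parameter needed for tolerance $\varepsilon$ is therefore $2\ln(1/\varepsilon)\pm O(1)$. It does not grow with the number of groups.

## 7 Related Work

**Introduced unfairness.** The closest work is Ashurst et al. (2022), whose guarantee covers $Z=A$. Their music test is adapted from Chiappa and Isaac (2019). Plečko and Bareinboim (2024) decompose the amplification caused by thresholding a score that has access to $A$.

**Noisy and proxy attributes.** Mozannar et al. (2020) adapt fairness-constrained learning to privatised attributes, and Diana et al. (2022) construct proxies on which downstream learners can impose fairness constraints. Our predictor is unconstrained. Makhlouf et al. (2024) analyse randomised response applied to a binary attribute during training. Ghoukasian and Asoodeh (2025) optimise private mechanisms to reduce unfairness in the data. Theorem 4 instead concerns the disparity that the predictor adds.

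**Information design.** Doval and Smolin (2023) characterise the profiles of group payoffs that a signal can induce, and show that $2k$ signal values suffice to attain any feasible profile. Our bias vector is such a profile. Theorems 1–3 determine how far below $k$ one can go when approximating the zero profile.

**Calibration and regularity.** Small group bias is a form of multiaccuracy (Hébert-Johnson et al. 2018). Conlon and Fox (2012) prove a $2^{\Omega(1/\varepsilon^2)}$ lower bound for weak regularity, which requires all cuts of a graph to be approximated. Theorem 3(a) needs only group means. Fixed points combined with random rounding appear in the calibration method of Kakade and Foster (2008). There the forecaster chooses the predictions, whereas here only an input can be chosen. Proposition 1 uses the online gradient analysis of Zinkevich (2003).

## 8 Discussion

**Applicability.** The constructions need no causal assumptions. Since they only add a feature, they cannot increase the optimal loss. They do require a party who holds $A$ and can generate $Z$, both in training and at deployment.

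**Limitations and risks.** Our results concern optimal predictors and known distributions. We have not optimised constants, or determined the exact exponent in Theorem 3(c). As with ITV itself, the guarantees concern group means, and two otherwise identical people may draw different categories. Averaging over this lottery is essential: Appendix B shows that making $\mathbb E\,|\mathbb E(R\mid A,Z)|\le\varepsilon$ can require $2^{\Omega(1/\varepsilon^2)}$ categories, even with randomisation.

**Findings.**

- **Exact removal can require full awareness.** In some models with fair labels, every recoding that withholds information leaves positive ITV.
- **Approximate removal needs very little awareness.** In the worst case, $\log_2(1/\varepsilon)\pm O(1)$ bits are necessary and sufficient for the average guarantee.
- **Merging groups can be exponentially less efficient.** The same guarantee then takes $\Theta(1/\varepsilon^2)$ bits.

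## Appendix A: Proofs for the Shifted Music Test

Fix a recoding, and write $h_z(x)=\mathbb E(Y\mid T=x,Z=z)$. On null events, give $h_z$ arbitrary values in $[0,1]$.

Let $\lambda$ be zero or the reciprocal of a positive integer. Define
$$
\varphi(x)=\begin{cases}x-\frac{n-1}2&\lambda=0,\\[2pt] -e^{-\lambda x}/\lambda&\lambda>0,\end{cases}
\qquad
\psi(u)=\begin{cases}|u|&\lambda=0,\\[2pt] |1-e^{-\lambda u}|/\lambda&\lambda>0.\end{cases}
$$
The function $\varphi$ is increasing, and $|\varphi(j+u)-\varphi(j)|=e^{-\lambda j}\psi(u)$. The *cost* of level $j$ in category $z$ is
$$c_z(j)=\sum_uf(u)\,\psi(u)\,\big|h_z(j+u)-\mathbf 1\{u>0\}\big|.$$

**Lemma 3.** *We have*
$$\mathbb E[b(A)\varphi(J)]=\mathbb E\big[e^{-\lambda J}c_Z(J)\big].\tag{6}$$
*In each category, at most one level has cost below $1/80$.*

*Proof.* By (1), the left side of (6) equals $\mathbb E[R(\varphi(J)-\varphi(T))]$. Both factors are nonpositive when $M>0$, and both are nonnegative when $M<0$. Their product is therefore $|R|e^{-\lambda J}\psi(M)$. Since $M$ is independent of $(A,Z)$, averaging over $M$ gives (6).

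Now take levels $i<j$ and put $d=j-i$. For each half-integer $u\in(0,d)$, write $v=d-u$. The score $x=i+u=j-v$ contributes $f(u)\psi(u)(1-h_z(x))$ to $c_z(i)$, and $f(v)\psi(-v)h_z(x)$ to $c_z(j)$. Hence
$$c_z(i)+c_z(j)\ge\sum_{0<u<d}\min\{f(u)\psi(u),\ f(v)\psi(-v)\}.\tag{7}$$

Let $D=\min\{d,1/\lambda\}$, with $1/0=\infty$. There are $D$ half-integers $u\in(0,D)$. For each of them $\lambda u\le1$, so $\psi(u)\ge u/2$. Also, $\psi(-v)\ge v+\lambda v^2/2$. By (5),
$$f(u)\psi(u)\ge\frac1{40D},\qquad f(v)\psi(-v)\ge\frac1{20}\Big(\frac1d+\frac\lambda2\Big)\ge\frac1{40D}.$$
Thus $c_z(i)+c_z(j)\ge1/40$. ∎

**Proof of Theorem 2(a).** Take $n=k$, $J=A$ and $\lambda=0$. By Lemma 3, at least $k-m$ groups have cost at least $1/80$ in every category. Since $|\varphi(J)|\le k/2$, equation (6) gives
$$\frac k2\,\mathbb E|b(A)|\ge\frac{k-m}{80k}.$$
Lemma 1 gives the stated bound.

If $\mathrm{ITV}_{\max}=0$, then $b=0$. By (6), $c_z(a)=0$ whenever $q(z\mid a)>0$. By Lemma 3, each category is then used by at most one group, so $Z$ determines $A$. ∎

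**Proof of Theorem 2(b).** Set $1/\lambda=\lfloor1/(1000\varepsilon)\rfloor\ge2$ and $\rho=e^\lambda$. Then $1000\varepsilon\le\lambda\le2000\varepsilon$ and $\rho\le2$.

Let $n$ be maximal with $\sum_{j=0}^{n-1}\lceil\rho^j\rceil\le k$. Assign $\lceil\rho^j\rceil$ groups to level $j$, and add the remaining groups, of which there are at most $\rho^n$, to level $n-1$. The number $k_j$ of groups at level $j$ satisfies
$$\rho^j\le k_j\le4\rho^j.$$
Summing gives $k\le4(\rho^n-1)/\lambda$, so $n\ge\ln(1+\lambda k/4)/\lambda$.

At least $n-m$ levels have cost at least $1/80$ in every category. Since $1\le k_je^{-\lambda j}\le4$, equation (6) gives
$$\frac{4n}{k\lambda}\max|b|\ge\frac{n-m}{80k}.$$
If $m\le n/2$, then $\mathrm{ITV}_{\max}\ge\lambda/640>\varepsilon$. Meeting the tolerance therefore requires
$$m>\frac n2\ge\frac{\ln(1+\varepsilon k)}{4000\varepsilon}.\qquad∎$$

**Proof of the lower bound in Theorem 4.** Use the model of Theorem 2(a) with $k=2d$, where $d=\lceil e^{\alpha/2}\rceil$, and take $\lambda=0$. Put
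$$F=\frac1k\sum_{z,a}q(z\mid a)c_z(a),\qquad Q=\sum_z\max_aq(z\mid a).$$
Each category has at most one group of cost below $1/80$, so $F\ge(k-Q)/(80k)$.

For a second bound, apply (7) with $f\ge1/(4k)$. For $0\le a<d$,
$$c_z(a)+c_z(a+d)\ge\frac1{4k}\sum_{0<u<d}\min\{u,d-u\}\ge\frac{d^2}{16k}=\frac k{64}.$$
Hence $\sum_ac_z(a)\ge k^2/128$. Privacy gives $q(z\mid a)\ge e^{-\alpha}\max_{a'}q(z\mid a')$, so $F\ge e^{-\alpha}Qk/128$.

If $Q\le k/2$, the first bound gives $F\ge1/160$. Otherwise, the second gives $F\ge e^{-\alpha}k^2/256\ge1/64$. In both cases, Lemma 1, equation (6) and $k\le4e^{\alpha/2}$ yield
$$\mathrm{ITV}_{\rm avg}\ge\mathbb E|b(A)|\ge\frac{2F}k\ge\frac{e^{-\alpha/2}}{320}.\qquad∎$$

## Appendix B: Proofs for the Intersectional Music Test

Let $Z$ be any recoding, possibly randomised, and put
$$p_i=P(A_i=1\mid Z,A_1,\dots,A_{i-1}),\qquad S=\sum_{i=1}^n(A_i-p_i).$$
Suppose that $I=i$. If $A_i+B\in\{0,2\}$, the label is known and $R=0$. If $A_i+B=1$, the prediction is $1-p_i$ and the label is $1-A_i$, so $R=A_i-p_i$. The latter case has probability $1/2$ given $(A,Z,I)$. Therefore
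$$\mathbb E(R\mid A,Z)=\frac S{2n}.\tag{8}$$
For a deterministic recoding, this equals $b(A)$.

**Proof of Theorem 3(a).** The terms of $S$ are martingale differences, so $\mathbb ES^2=\sum_i\mathbb E[p_i(1-p_i)]$.

The inequality $\ln x\le\sqrt x-1/\sqrt x$, valid for $x\ge1$, bounds the entropy of a Bernoulli($p$) variable by
$$\sqrt p\,(1-p)+p\sqrt{1-p}\le\sqrt{2p(1-p)}.$$
Using $m\le2^{n/2}$, the chain rule and Cauchy–Schwarz, we get
$$\frac n2\ln2\le H(A\mid Z)\le\sum_i\mathbb E\sqrt{2p_i(1-p_i)}\le\sqrt{2n\,\mathbb ES^2}.$$
Thus $\mathbb ES^2\ge n/17$.

Given the past, each martingale difference lies in an interval of length one. The Azuma–Hoeffding inequality therefore gives $P(|S|\ge x)\le2e^{-2x^2/n}$, and so
$$\mathbb ES^4\le\int_0^\infty8x^3e^{-2x^2/n}\,dx=n^2.$$
By Hölder's inequality,
$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\frac{\sqrt n}{17^{3/2}}\ge\frac{\sqrt n}{75}.$$

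Equation (8) now gives $\mathbb E\,|\mathbb E(R\mid A,Z)|\ge1/(150\sqrt n)$. This holds for randomised recodings too, as claimed in §8. For deterministic recodings, Lemma 1 gives (a). ∎

For the remaining parts, let $C$ be the set of groups in a nonempty deterministic category. Given this category, $A$ is uniform on $C$. So for each $a\in C$, with the $p_i$ evaluated along $a$,
$$\prod_{i=1}^n\big(1-|a_i-p_i|\big)=\frac1{|C|}.\tag{9}$$

**Proof of Theorem 3(b).** Some category has $|C|\ge2$. For its lexicographically largest member, $a_i=0$ implies $p_i=0$, so every term of $S$ is nonnegative. The product in (9) is then at least $1-S$, which gives $S\ge1/2$. Symmetrically, the smallest member has $S\le-1/2$. By (8) and Lemma 1, the ITV between these two groups is at least $1/(2n)$. ∎

**Proof of Theorem 3(c).** Fix a category $C$. Construct $a\in C$ one coordinate at a time, choosing $a_i=1$ if $p_i\ge\varepsilon$ and $a_i=0$ otherwise. Each choice has positive conditional probability, so the construction stays in $C$. Let $\kappa=\ln(1/\varepsilon)/(1-\varepsilon)$.

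If $a_i=1$, convexity of $-\ln p$ on $[\varepsilon,1]$ gives $-\ln p_i\le\kappa(1-p_i)$. If $a_i=0$, then $p_i<\varepsilon$ and $\ln(1/\varepsilon)\ge1$ give
$$-\ln(1-p_i)\le\frac{\varepsilon}{1-\varepsilon}\le\kappa\varepsilon\le\kappa(2\varepsilon-p_i).$$
In both cases,
$$-\ln\big(1-|a_i-p_i|\big)\le\kappa(a_i-p_i+2\varepsilon).$$

By (8) and Lemma 1, $S=2n\,b(a)\le2n\varepsilon$. Summing over $i$ and using (9), we obtain
$$\ln|C|\le4\kappa\varepsilon n\le6\varepsilon n\ln(1/\varepsilon).$$
Every category therefore contains at most $k^{6\varepsilon\log_2(1/\varepsilon)}$ of the $k$ groups, which gives the bound on $m$. ∎
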